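# Peak Values of Optimal Final-state Controls for Parabolic PDEs: a Sharp Bound for Symmetric Equations with One Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The peak value of the optimal control is estimated for the quadratic final-state problem of Corrêa, López-Flores and Madureira, with control weight $\rho$ and target $\theta\in H_0^1(\Omega)$. For one actuator and a symmetric, coercive form $\mathbf B$, it is shown that
$$|u(t)|^2\le |u(0)|^2+\frac{\mathbf B[\theta,\theta]}{2\rho}\qquad\text{for all }t.$$
The constant does not depend on the actuator or the horizon, and every nonzero actuator attains it for suitable $\rho$ and $\theta$. The inequality extends to Galerkin approximations and to the Lagrange multipliers of the peak-constrained problem. It fails for two or more actuators: for $n$ modes and in the long-horizon limit, the best constant is larger by a factor asymptotic to $\pi^{-2}\log^2 n$. For a symmetric, coercive form and a fixed horizon, the peak is $O(\rho^{-1/2})$ for all actuators and all $H_0^1$ targets exactly when there is one actuator and the distinct eigenvalues have summable reciprocals. Without symmetry, and for any number of actuators, the peak is $O(\rho^{-1/2}\log^2(1/\rho))$.

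## 1 Introduction

In [6], the solution of a parabolic equation is steered towards a prescribed final state by finitely many sources of fixed shape and time-dependent intensity. The squared final-state error plus $\rho$ times the control energy is minimized, first freely and then under a "peak-value" constraint. The second problem is introduced because the weight $\rho$ affects the magnitude of the control only indirectly.

This suggests a question: *what peak value does a given weight guarantee?* The optimality condition gives a bound of order $\rho^{-1}$ which grows with the size of the actuator. In the two-dimensional example of [6], that bound exceeds the computed peaks by factors of about 36 and 65.

Here it is shown that, for targets in $H_0^1(\Omega)$, the worst-case order is $\rho^{-1/2}$ up to logarithms. For symmetric, coercive equations with one actuator there is an exact inequality. The squared control never exceeds its initial value by more than the Dirichlet energy of the target divided by $2\rho$. The proof rests on an inequality for sums of exponentials which uses only the sign of the control, so it covers the constrained problem as well.

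The paper is arranged as follows. Section 2 states the control problems and reviews earlier work. Section 3 gives the bound for one actuator. Section 4 finds the loss caused by further actuators. Section 5 treats small weights at a fixed horizon. Section 6 applies the results to the heat equation (HEq), and Section 7 lists what is left open. All proofs are collected in the Appendix.

## Notation

- $\Omega\subset\mathbb R^q$ - bounded, open and connected spatial domain.
- $t_F$ - final instant; $s=t_F-t$ - remaining time.
- $\beta\in L_2(\Omega)^m$ - the $m$ actuators.
- $\rho>0$ - control weight ($\rho_{\boldsymbol u}=\rho_F^{-1}$ in [6]).
- $\mu>0$ - admissible peak value; $\operatorname{sat}$ - projection onto $[-\mu,\mu]$.
- $\theta$ - the target, *i.e.*, the desired final state minus the uncontrolled one ($\theta_{r\mathrm o}$ in [6]).
- $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ - inner product and norm of the relevant $L_2$ space.
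- $|\cdot|$ - Euclidean norm; $\|u\|_\infty=\sup_t|u(t)|$; $x_+=\max(x,0)$.

## 2 Background and Problem Formulation

The problem of [6] is an instance of the penalized Hilbert Uniqueness Method, for which the usual estimates concern the energy of the control and the final-state error, see [4]. The limit of vanishing weight and the cost of reaching attainable states have recently been studied in [9] and [8], respectively. That limit is very singular, since the adjoint datum of the minimal-energy null control may belong to no Sobolev space [12].

Bounded null controls acting on an open set can be obtained by placing Carleman weights in the cost, as in ([5], Section 3.1.2), but this changes the problem. For the unweighted cost, the standard pointwise estimate comes from the projection formula [17] and is recalled in (2.2) below. No earlier actuator-independent peak bound is known to the present author.

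Let $a^{ij},b^i,c\in L_\infty(\Omega)$, with $(a^{ij})$ symmetric and uniformly positive definite, and put
$$\mathbf B[\phi,\psi]=\int_\Omega\Big\{\sum_{i,j}a^{ij}\phi_{x_i}\psi_{x_j}+\sum_i b^i\phi_{x_i}\psi+c\,\phi\psi\Big\}dx,\qquad \phi,\psi\in H_0^1(\Omega).$$
Let $S(t)$ be the semigroup of the associated parabolic equation with homogeneous Dirichlet conditions. Define
$$\mathcal Tu=\int_0^{t_F}S(t_F-t)[\beta^{\mathrm T}u(t)]\,dt,\qquad \mathcal J(u)=\|\mathcal Tu-\theta\|^2+\rho\|u\|^2 .$$
The two problems of [6] are as follows. The second is needed here only for $m=1$.

*Prob. I:* minimize $\mathcal J$ over $L_2(0,t_F)^m$.

*Prob. II:* minimize $\mathcal J$ subject to $|u(t)|\le\mu$ a.e.

Their unique solutions are denoted by $u_{\mathrm o}$ and $u_c$. For either solution $u$, let
$$y=\mathcal Tu,\qquad p=\theta-y,\qquad w(s)=\langle\beta,S(s)^*p\rangle\in\mathbb R^m\quad(s\ge0).$$
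The necessary and sufficient optimality conditions are, respectively,
$$u_{\mathrm o}(t)=\rho^{-1}w(t_F-t),\qquad u_c(t)=\operatorname{sat}\big(\rho^{-1}w(t_F-t)\big).\tag{2.1}$$
With the normalization of [6], the Lagrange multipliers $\lambda_a,\lambda_b\ge0$ of the lower and upper constraints satisfy $\lambda_a(t)+\lambda_b(t)=(|w(t_F-t)|-\rho\mu)_+$.

All results on the PDE except Proposition 5.1 use the following assumption.

**(S)** $b^i=0$ for all $i$, and $\mathbf B$ is coercive on $H_0^1(\Omega)$ (for example, $c\ge0$).

Under (S) there is an orthonormal basis of eigenfunctions $\phi_k$ with eigenvalues $0<\nu_1\le\nu_2\le\cdots$. Writing $\psi_k=\langle\psi,\phi_k\rangle$, one has
$$\mathbf B[\psi,\psi]=\sum_k\nu_k\psi_k^2,\qquad w(s)=\sum_k\beta_kp_ke^{-\nu_ks}.$$
The inequality $\mathcal J(u)\le\mathcal J(0)$ gives $\|p\|\le\|\theta\|$, and hence the standard estimates
$$|w(s)|\le e^{-\nu_1s}\|\beta\|\|\theta\|,\qquad \|u_{\mathrm o}\|_\infty\le\rho^{-1}\|\beta\|\|\theta\|.\tag{2.2}$$

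## 3 A Peak-value Bound for One Actuator

In this section $m=1$. Put
$$h(t)=\rho\,u_{\mathrm o}(t)^2\quad\text{for Prob. I},\qquad h(t)=\rho\,u_c(t)^2+2\mu\big(\lambda_a(t)+\lambda_b(t)\big)\quad\text{for Prob. II}.$$
The main result is the following.

**Proposition 3.1.** *Assume (S) and $m=1$.*

**(a)** *For either problem, every $\theta\in H_0^1(\Omega)$ and every $t\in[0,t_F]$,*
$$h(t)-h(0)\le 2\sum_k\nu_k(p_ky_k)_+\le\tfrac12\,\mathbf B[\theta,\theta].\tag{3.1}$$

**(b)** *Let $X_K\subset H_0^1(\Omega)$ be any finite-dimensional subspace, with $L_2$-orthogonal projection $P_K$. For every $\theta\in L_2(\Omega)$, the Galerkin versions of both problems on $X_K$ satisfy $h(t)-h(0)\le\frac12\mathbf B[P_K\theta,P_K\theta]$.* ∇

No nonzero actuator admits a better constant.

**Proposition 3.2.** *Assume (S), $m=1$ and $\beta\ne0$. The equality $h(t_F)-h(0)=\frac12\mathbf B[\theta,\theta]$ holds*

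**(a)** *for Prob. I, whenever $\rho$ is a positive eigenvalue of $\mathcal T\mathcal T^*$ and $\theta$ is a corresponding eigenfunction;*

**(b)** *for Prob. II, with some nonzero $\theta\in H_0^1(\Omega)$, whenever $\mu>0$ and $0<\rho<\|\mathcal T\|^2$.* ∇

The weights in (a) accumulate at zero unless $\beta$ is a finite combination of eigenfunctions.

By (2.2), the term $h(0)$ is exponentially small in $t_F$. This yields a test for the constraint to be inactive which uses only the data.

**Corollary 3.1.** *Assume (S), $m=1$ and $\theta\in H_0^1(\Omega)$, and put $\varepsilon_F=e^{-\nu_1t_F}\|\beta\|\|\theta\|$. Then*
$$\|u_{\mathrm o}\|_\infty^2\le\frac{\mathbf B[\theta,\theta]}{2\rho}+\frac{\varepsilon_F^2}{\rho^2},\qquad \|\lambda_a+\lambda_b\|_\infty\le\frac{\mathbf B[\theta,\theta]}{4\mu}+\varepsilon_F .$$
*If the first right-hand side is at most $\mu^2$, then $u_c=u_{\mathrm o}$.* ∇

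At $t=t_F$, inequality (3.1) follows from the classical constancy of the Hamiltonian, which here reads
$$h(t_F)-h(0)=2\,\mathbf B[y,p].\tag{3.2}$$
At an intermediate instant, the corresponding identity involves the state at that instant, which the cost does not penalize. The next proposition removes this difficulty.

**Proposition 3.3.** *Let $w(s)=\sum_{k=1}^nc_ke^{-\nu_ks}$ with arbitrary $c_k\in\mathbb R$ and $\nu_k>0$. Let $f$ be continuous on $[0,T]$ with $fw\ge0$, and put $\hat f_k=\int_0^Tf(s)e^{-\nu_ks}ds$. Then, for every $\tau\in[0,T]$,*
$$-\int_\tau^Tf(s)w'(s)\,ds\le\sum_{k=1}^n\nu_k\,(c_k\hat f_k)_+ .\tag{3.3}$$
∇

**Remark 3.1.** Suppose that $f=w$ is orthogonal to all but one of the exponentials. Then (3.3) gives $|w(\tau)|\le|w(0)|$. Such functions are finite-interval versions of the Müntz–Legendre polynomials of [3]. This special case is the analogue of Szegő's theorem that, for a non-decreasing weight $\omega$ with orthogonal polynomials $P_n$, the function $\sqrt\omega\,|P_n|$ is largest at the right endpoint ([14], Theorem 7.2). The splitting of $w'$ over the zeros of $w$ is adapted from his proof. The additional step is a convexity argument, which allows $f$ to satisfy no orthogonality relations and $w$ to have any number of real zeros. ∇

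## 4 Several Actuators

The Hamiltonian is constant for any number of actuators, so (3.1) might be expected to hold for every $m$. It does not, and the loss can be measured on the Galerkin systems.

Consider Prob. I for a symmetric $n$-dimensional system, written in an eigenbasis with decay rates $\nu_k>0$. Let $\gamma_k\in\mathbb R^m$ be the rows of the input matrix divided by $\sqrt\rho$, and let $\bar\theta=(\theta_k)$ be the target. By the explicit solution in ([6], Proposition 4.2), the function $s\mapsto\sqrt\rho\,u(t_F-s)$ converges uniformly, as $t_F\to\infty$, to
$$v(s)=\sum_{k=1}^np_k\gamma_ke^{-\nu_ks},\qquad p=(\mathbf I+\mathbf G)^{-1}\bar\theta,\qquad \mathbf G_{k\ell}=\frac{\gamma_k\cdot\gamma_\ell}{\nu_k+\nu_\ell}.\tag{4.1}$$
The initial value $u(0)$ disappears in this limit. Let $\kappa_m(n)$ be the least constant such that
$$\sup_{s\ge0}|v(s)|^2\le\frac{\kappa_m(n)}2\sum_{k=1}^n\nu_k\theta_k^2$$
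for all choices of $\nu_k$, $\gamma_k$ and $\theta_k$.

**Proposition 4.1.** *One has $\kappa_1(n)=1$ for all $n$. There is an absolute constant $C$ such that, for all $m\ge2$ and $n\ge3$,*
$$\frac{\log n}\pi-C\log\log n\le\sqrt{\kappa_m(n)}\le\frac{\log n}\pi+C .$$
∇

Thus, to leading order, the whole loss occurs on passing from one actuator to two.

**Remark 4.1.** The proof reduces the problem to the step response of a rational transfer function of modulus at most one. The rate $\pi^{-1}\log n$ is the same as in Landau's bound for partial sums of bounded power series [10]. Estimating an oscillatory integral through the variation of a rational function is a device from [11]. The second actuator serves to complete the transfer function to a vector of constant length on the imaginary axis. ∇

## 5 Small Weights at a Fixed Horizon

Now $t_F$ is fixed and $\rho\to0$. The first result covers all the equations of Section 2, including those with first-order terms.

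**Proposition 5.1.** *Let $m\ge1$, and do not assume (S). There is $C=C(\Omega,\mathbf B,\beta,t_F)$ such that, for $0<\rho\le\frac12$ and $\theta\in H_0^1(\Omega)$,*
$$\|u_{\mathrm o}\|_\infty\le C\rho^{-1/2}\log^2(1/\rho)\,\|\theta\|_{H^1}.$$
∇

By Proposition 3.2(a), the exponent $1/2$ cannot be lowered in general. The next result determines, under (S), when no additional factor is needed.

**Proposition 5.2.** *Assume (S), fix $t_F$, and let $\Sigma$ be the set of distinct eigenvalues.*

**(a)** *Suppose that $m=1$ and $\sum_{\nu\in\Sigma}1/\nu<\infty$. There is $C_0=C_0(\Sigma,t_F)$ such that, for both problems and for all $\beta$, $\rho$, $\mu$ and $\theta\in H_0^1(\Omega)$,*
$$h(0)\le C_0\int_0^{t_F}h(t)\,dt,\qquad \max_th(t)\le\tfrac12\mathbf B[\theta,\theta]+\tfrac12C_0\|\theta\|^2 .$$

**(b)** *Suppose that $m\ge2$ or $\sum_{\nu\in\Sigma}1/\nu=\infty$. For every $\beta$ in a dense $G_\delta$ subset of $L_2(\Omega)^m$, there is $\theta\in H_0^1(\Omega)$ with*
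$$\limsup_{\rho\to0}\sqrt\rho\,\|u_{\mathrm o}\|_\infty=\infty .$$
∇

**Remark 5.1.** Since $\nu_k$ is comparable to $k^{2/q}$, the series converges when $q=1$. It diverges when $q\ge2$ and the multiplicities are bounded. It also diverges for the HEq on a square, because every prime congruent to 1 modulo 4 is a sum of two positive squares. ∇

## 6 Examples for the HEq

### 6.1 A One-Dimensional Example

Let $\Omega=(0,L)$, $\mathbf B[\phi,\psi]=\alpha\langle\phi',\psi'\rangle$ with $\alpha>0$, and $m=1$. Suppose that an initial state $g\in L_2(\Omega)$ is to be driven to zero, so that $\theta=-S(t_F)g$. The middle term of (3.1) then gives a bound which is uniform in the weight.

**Proposition 6.1.** *Suppose that $\beta_k\ne0$ for all $k$ and that $t_F>\limsup_k\nu_k^{-1}\log(1/|\beta_k|)$. Then $\|u_{\mathrm o}\|_\infty\le C\|g\|$, with $C$ independent of $g$ and $\rho$. The same bound holds for the Galerkin controls based on the first $K$ eigenfunctions, for every $K$, and for the null control of minimal $L_2$-norm.* ∇

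### 6.2 A Two-Dimensional Example

In ([6], Section 6.3), $\Omega$ is the unit square, the diffusivity and $t_F$ equal 1, and $\|\beta\|=1/2$. The graph of $\theta$ is a frustum of height 2, whose sides have slope 20 over an area of $0.36$. Hence $\mathbf B[\theta,\theta]=144$, $\|\theta\|\approx1.7359$ and $\varepsilon_F<3\times10^{-9}$.

The Galerkin space is spanned by eigenfunctions, so $\mathbf B[P_K\theta,P_K\theta]\le144$. The resulting bounds on the peak, rounded to integers, are as follows.

| $\rho^{-1}$ | Standard bound (2.2) | Proposition 3.1 | Peak computed in [6] |
|---|---|---|---|
| 8000 | 6944 | 759 | 192.57 |
| 20000 | 17359 | 1200 | 265.37 |

To this precision, the third column is unchanged if the actuator is replaced by any other of norm at most 1000.

## 7 Concluding remarks

For symmetric, coercive equations with one actuator, penalizing the energy of the control also limits its peak, with a sharp constant given by the Dirichlet energy of the target. As $\rho\to0$, the resulting order $\rho^{-1/2}$ can fail in two ways: through a second actuator, or through a spectrum dense enough to make the initial value of the control large. Neither costs more than a factor $\log^2(1/\rho)$.

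Three points are not settled. The power of the logarithm in Proposition 5.1 is not claimed to be optimal. Proposition 5.2(b) concerns generic actuators, and does not decide the behavior of a specified one. Finally, no actuator-independent bound has been proved for equations with first-order terms.

## Appendix

Unless stated otherwise, $T=t_F$.

Descartes' rule for exponential sums is used repeatedly ([13], Part V, Problem 77). For a nonzero real sum with ordered, distinct exponents, the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients. In particular:

**(D)** If a nonzero combination of $r$ distinct exponentials vanishes at $r-1$ distinct real points, then these zeros are simple, there are no others, and the coefficients are nonzero and alternate in sign.

### Proof of Proposition 3.3

Since $x\mapsto x_+$ is subadditive, terms with equal exponents may be merged. It may therefore be assumed that $\nu_1<\dots<\nu_n$ and that every $c_k$ is nonzero.

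By passing to Riemann sums, it suffices to treat the case in which $f(s)\,ds$ is replaced by a finite sum $\sum_jf_j\delta_{s_j}$, with $f_j\ne0$ and $f_jw(s_j)\ge0$. Accordingly, let $\hat f_k=\sum_jf_je^{-\nu_ks_j}$.

*Step 1: reduction to sums with the maximal number of zeros.* For $a\in\mathbb R^n$ put $w_a(s)=\sum_ka_ke^{-\nu_ks}$, and define
$$\Psi(a)=\sum_k\nu_k(a_k\hat f_k)_++\sum_{s_j\ge\tau}f_jw_a'(s_j),$$
$$\mathcal C=\{a:\ a_kc_k\ge0\ \text{for all }k,\quad f_jw_a(s_j)\ge0\ \text{for all }j\}.$$
The claim is that $\Psi(c)\ge0$.

The set $\mathcal C$ is a pointed polyhedral cone containing $c$. On $\mathcal C$ one has $(a_k\hat f_k)_+=(a_k/c_k)(c_k\hat f_k)_+$, so $\Psi$ is linear there. It is thus enough to prove $\Psi(a)\ge0$ when $a$ spans an extreme ray of $\mathcal C$.

At such a point, $n-1$ linearly independent constraints are active. If $a$ has $r$ nonzero entries, exactly $n-r$ coordinate constraints are active. Hence $W=w_a$ vanishes at no fewer than $r-1$ of the nodes $s_j$.

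Discard the zero entries and relabel, so that $W=\sum_{i=1}^ra_ie^{-\nu_is}$. By (D), $W$ has exactly $r-1$ real zeros $x_1,\dots,x_{r-1}$, all simple, and the $a_i$ alternate in sign.

*Step 2: splitting the derivative.* The function $-W'-\nu_1W$ belongs to the span of $e^{-\nu_2s},\dots,e^{-\nu_rs}$. In this space, interpolation at $x_1,\dots,x_{r-1}$ is uniquely solvable. Let $g_\ell=\sum_{i\ge2}g_{\ell i}e^{-\nu_is}$ equal $-W'(x_\ell)\neq0$ at $x_\ell$ and vanish at the other zeros of $W$. Then
$$-W'=\nu_1W+\sum_{\ell=1}^{r-1}g_\ell,\tag{A.1}$$
where the sum is empty if $r=1$.

By (D), $g_\ell/W$ extends to a continuous function without zeros on $\mathbb R\setminus\{x_\ell\}$. Near $x_\ell$ it is asymptotic to $1/(x_\ell-s)$. Therefore
$$g_\ell/W>0\ \text{ on }(-\infty,x_\ell),\qquad g_\ell/W<0\ \text{ on }(x_\ell,\infty).\tag{A.2}$$
As $s\to-\infty$, this ratio tends to $g_{\ell r}/a_r$, which is nonzero by (D) and hence positive. Both coefficient sequences alternate, so $g_{\ell i}/a_i>0$ for all $i\ge2$. Comparing coefficients in (A.1) gives $\sum_\ell g_{\ell i}/a_i=\nu_i-\nu_1$.

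*Step 3: conclusion.* Put
$$V=\nu_1W+\sum_{x_\ell\ge\tau}g_\ell=\sum_{i=1}^rV_ie^{-\nu_is}.$$
By Step 2, $0\le V_i/a_i\le\nu_i$.

By (A.2), $V$ is $W$ times a non-negative function on $s<\tau$. Likewise, $V+W'=-\sum_{x_\ell<\tau}g_\ell$ is $W$ times a non-negative function on $s\ge\tau$. Since $f_jW(s_j)\ge0$ for all $j$,
$$-\sum_{s_j\ge\tau}f_jW'(s_j)\le\sum_jf_jV(s_j)=\sum_iV_i\hat f_i\le\sum_i\nu_i(a_i\hat f_i)_+ .$$
This is $\Psi(a)\ge0$. ■

### Proof of Proposition 3.1

Regard Prob. I as the case $\mu=\infty$, and let
$$\Phi(x)=\max_{|\xi|\le\mu}(2\xi x-\rho\xi^2).$$
Then $\Phi'(x)=2\operatorname{sat}(x/\rho)$, and (2.1) gives $h(t)=\Phi(w(T-t))$.

By the Cauchy–Schwarz inequality, every control satisfies $\nu_k(\mathcal Tu)_k^2\le\frac12\beta_k^2\|u\|^2$. Thus $\mathcal T$ is bounded into $H_0^1(\Omega)$, and $y,p\in H_0^1(\Omega)$.

The sums $w_n=\sum_{k\le n}\beta_kp_ke^{-\nu_ks}$ converge uniformly to $w$. Let $f_n=\operatorname{sat}(w_n/\rho)$ and $y^n=\mathcal T[f_n(T-\cdot)]$. Then $f_nw_n\ge0$, $y^n\to y$ in $H_0^1(\Omega)$, and $y_k^n=\beta_k\int_0^Tf_ne^{-\nu_ks}ds$. Proposition 3.3 gives
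$$\Phi(w_n(\tau))-\Phi(w_n(T))=-2\int_\tau^Tf_nw_n'\,ds\le2\sum_{k\le n}\nu_k(p_ky^n_k)_+ .$$
Letting $n\to\infty$ proves the first inequality in (3.1). The second follows from $p_ky_k\le\frac14(p_k+y_k)^2=\frac14\theta_k^2$.

For $\tau=0$, the middle expression above equals $2\sum_{k\le n}\nu_kp_ky_k^n$. This proves (3.2).

For (b), replacing $\theta$ by $P_K\theta$ changes the Galerkin cost by a constant. The same argument then applies in an orthonormal basis of $X_K$ which diagonalizes $\mathbf B$. ■

### Proof of Proposition 3.2

By (3.2), it suffices to have $y=p=\theta/2$. Such a target lies in the range of $\mathcal T$, and hence in $H_0^1(\Omega)$.

**(a)** Here $p=\rho(\rho I+\mathcal T\mathcal T^*)^{-1}\theta=\theta/2$.

**(b)** On $L_2(\Omega)$, consider
$$F(p)=\int_0^T\Phi\big((\mathcal T^*p)(t)\big)\,dt-\|p\|^2 .$$
The function $\Phi$ is Lipschitz and $\mathcal T^*$ is compact. So $F$ is weakly upper semicontinuous and tends to $-\infty$ as $\|p\|\to\infty$. It therefore has a maximizer $p$.

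Let $\psi$ be a unit eigenfunction of $\mathcal T\mathcal T^*$ for the eigenvalue $\|\mathcal T\|^2$. The function $\mathcal T^*\psi$ is bounded, so $F(\varepsilon\psi)=\varepsilon^2(\|\mathcal T\|^2/\rho-1)>0$ for small $\varepsilon>0$. Hence $p\ne0$.

Stationarity gives $\mathcal Tu=p$ with $u=\operatorname{sat}(\mathcal T^*p/\rho)$. By (2.1), $u$ solves Prob. II for $\theta=2p$. ■

### Proof of Corollary 3.1

By (2.2), $|w(T)|\le\varepsilon_F$. Thus $h(0)\le\varepsilon_F^2/\rho$ for Prob. I, and $h(0)\le2\mu\varepsilon_F$ for Prob. II. Both bounds now follow from (3.1). If $u_{\mathrm o}$ is feasible for Prob. II, it equals $u_c$. ■

### Proof of Proposition 4.1

The proof of Proposition 3.1 applies to any diagonal system with positive rates. Letting $T\to\infty$ gives $\kappa_1(n)\le1$. Equality is obtained with $\gamma_1^2=2\nu_1$, $\theta_1=1$ and all other $\gamma_k,\theta_k$ equal to zero.

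For general $m$, put $y=\mathbf Gp$, so that $p+y=\bar\theta$. The Laplace transform of (4.1) is $U(z)=\sum_kp_k\gamma_k/(z+\nu_k)$. Partial fractions give
$$U(z)^{\mathrm T}U(-z)=\sum_k\frac{2\nu_kp_ky_k}{\nu_k^2-z^2}.\tag{A.3}$$

*Step 1: step responses.* Let $R$ be a real rational function of degree at most $n$, with $|R|\le1$ on the closed right half-plane. Let $\sigma(R)$ be the value at time 1 of the inverse Laplace transform of $R(z)/z$. It is claimed that
$$\sigma(R)=\frac1\pi\int_1^n\operatorname{Im}\big[e^{i\omega}R(i\omega)\big]\frac{d\omega}\omega+O(1),\tag{A.4}$$
with an absolute implied constant.

The integral of $R(z)/(z(1+z))$ over a vertical line in the right half-plane is zero. Subtracting it from the inversion integral and moving the line to the imaginary axis gives
$$\sigma(R)=\frac1\pi\int_0^\infty\operatorname{Im}\Big[R(i\omega)\Big(e^{i\omega}-\frac1{1+i\omega}\Big)\Big]\frac{d\omega}\omega .$$
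The interval $(0,1)$ contributes $O(1)$, and so does the term $(1+i\omega)^{-1}$ on $(1,\infty)$.

The real and imaginary parts of $R(i\omega)$ are rational functions of $\omega$ of degree at most $2n$, with values in $[-1,1]$. Unless constant, each takes any value at most $2n$ times, so each has total variation at most $4n$. Integration by parts now shows that $\int_n^\infty e^{i\omega}R(i\omega)\,d\omega/\omega=O(1)$. This proves (A.4).

*Step 2: upper bound.* Normalize $\frac12\sum\nu_k\theta_k^2=1$. By (A.3) and $p_ky_k\le\theta_k^2/4$, one has $|\omega U(i\omega)|\le1$ for real $\omega$.

For $s>0$ and a unit vector $\xi\in\mathbb R^m$, put $R(z)=(z/s)\,\xi^{\mathrm T}U(z/s)$. By the maximum principle, Step 1 applies to $R$. Hence $\xi^{\mathrm T}v(s)=\sigma(R)\le\pi^{-1}\log n+O(1)$.

*Step 3: a nearly extremal function with real poles.* Let
$$R_0(z)=\frac2\pi e^{-z}\int_0^1(1-t)\frac{\sinh zt}t\,dt .$$
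Then $e^{i\omega}R_0(i\omega)=i\chi(\omega)$, where
$$\chi(\omega)=\frac2\pi\int_0^\omega\frac{1-\cos x}{x^2}\,dx .$$
Thus $|\chi|\le1$, and $\chi(\omega)=1-O(1/\omega)$ as $\omega\to+\infty$. Also, $R_0(i\omega)$ is Lipschitz in $\omega$. Since $|R_0(z)|\le|z|$ in the right half-plane, the Phragmén–Lindelöf principle gives $|R_0|\le1$ there.

Put $N=n/\log^2n\in[1,n]$ and $F(\zeta)=R_0\big(N\frac{1-\zeta}{1+\zeta}\big)$. This function is holomorphic and bounded by 1 in the unit disc. The point $\zeta=e^{-i\varphi}$ corresponds to $\omega=N\tan(\varphi/2)$. Hence, for $|\varphi|\le\pi/2$ and all real $\varphi'$,
$$|F(e^{-i\varphi})-F(e^{-i\varphi'})|\le CN|\varphi-\varphi'| .$$

Let $F_n$ be the Fejér mean of $F$ of order $n-1$. It is a real polynomial of degree less than $n$, bounded by 1 on the disc. The Fejér kernel has first absolute moment $O(n^{-1}\log n)$, so $|F_n-F|\le C/\log n$ on the arc $|\varphi|\le\pi/2$.

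Consequently,
$$R(z)=F_n\Big(\frac{N-z}{N+z}\Big)=\frac{P(z)}{(z+N)^{n-1}},\qquad \deg P<n,$$
satisfies the hypotheses of Step 1. Moreover, $|R(i\omega)-R_0(i\omega)|\le C/\log n$ for $|\omega|\le N$. Splitting (A.4) at $N$ gives
$$\pi\sigma(R)\ge\log N-\log(n/N)-O(1)=\log n-O(\log\log n).$$

*Step 4: realization with two actuators.* Choose $\nu_1\in(0,N)$ and distinct $\nu_2,\dots,\nu_n\ge N$. Let $D(z)=\prod_{k\ge2}(z+\nu_k)$. Then $|P|\le|D|$ on the imaginary axis. By spectral factorization, there is a real polynomial $Q$ of degree less than $n$ with
$$P(z)P(-z)+Q(z)Q(-z)=D(z)D(-z).$$
Define $c_k\in\mathbb R^m$ by
$$U(z)=\frac{(P(z),Q(z),0,\dots,0)^{\mathrm T}}{(z+\nu_1)D(z)}=\sum_{k=1}^n\frac{c_k}{z+\nu_k}.$$
Then $U(z)^{\mathrm T}U(-z)=1/(\nu_1^2-z^2)$.

Put $p_1=(2\nu_1)^{-1/2}$ and $p_k=\varepsilon>0$ for $k\ge2$. Take $\gamma_k=c_k/p_k$ and $\bar\theta=(\mathbf I+\mathbf G)p$. For these data, the function (4.1) has Laplace transform $U$. Comparison with (A.3) gives $y_1=p_1$ and $y_k=0$ for $k\ge2$. Therefore
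$$\tfrac12\sum_k\nu_k\theta_k^2=1+\tfrac12\varepsilon^2\sum_{k\ge2}\nu_k .$$

Now let $\varepsilon\to0$, $\nu_1\to0$ and $\nu_k\to N$ for $k\ge2$. The right-hand side tends to 1. The first component of $v(1)$ is the sum of the residues of $e^zP(z)/((z+\nu_1)D(z))$, which tends to $\sigma(R)$. Hence $\sqrt{\kappa_m(n)}\ge\sigma(R)$. ■

### Proof of Proposition 5.1

The following standard facts are used ([15], Section 3.6). The semigroups $S$ and $S^*$ are holomorphic on $L_2(\Omega)$ and restrict to strongly continuous semigroups on $H_0^1(\Omega)$. Moreover, $\|S(s)\psi\|_{H^1}\le Cs^{-1/2}\|\psi\|$ for $0<s\le T$.

Normalize $\|\theta\|_{H^1}=1$. Put $v=\rho^{-1/2}w$, so that $v(s)=\sqrt\rho\,u_{\mathrm o}(T-s)$ on $[0,T]$, and let
$$M(\tau)^2=\frac1\tau\int_0^\tau|v|^2ds .$$
From $\mathcal J(u_{\mathrm o})\le\mathcal J(0)$ it follows that $\|p\|,\|y\|\le C$ and that $M(\tau)\le C\tau^{-1/2}$ for $\tau\le T$.

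*Step 1: from mean values to point values.* The function $v$ is holomorphic and bounded by $C\rho^{-1/2}$ on a fixed sector $\{|\arg s|<\varphi_0,\ 0<|s|<3T\}$. For each $\tau\in(0,T]$, this sector contains an ellipse with foci $\tau/2$ and $2\tau$ whose shape does not depend on $\tau$.

Polynomial approximation on the focal segment converges geometrically, at a rate determined by that shape ([16], Theorem 8.2). So there is an integer $1\le n\le C\log(1/\rho)$ such that, for each $\tau$, $v$ is within distance 1 of a polynomial of degree less than $n$ on $[\tau/2,2\tau]$.

Expand this polynomial in Legendre polynomials on $[\tau/2,\tau]$. For $j<n$ and $1\le x\le1+4/n^2$, the Legendre polynomials satisfy $|P_j(x)|\le(x+\sqrt{x^2-1})^j\le C$. Since $\sum_{j<n}(2j+1)=n^2$, the Cauchy–Schwarz inequality yields
$$|v(s)|\le Cn\,(1+M(\tau))\qquad\text{for }\tau\le s\le\tau(1+n^{-2}).\tag{A.5}$$
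In particular, $|v|\le Cn$ on $[T,T+T/n^2]$.

*Step 2: the mean values.* Since $u_{\mathrm o}$ is bounded, $y\in H_0^1(\Omega)$, and hence $p\in H_0^1(\Omega)$. Define
$$r(\tau)=\int_0^Tv(s)\cdot v(s+\tau)\,ds=\langle y,S(\tau)^*p\rangle .$$
Then $r'(\tau)=-\mathbf B[y,S(\tau)^*p]$. Moreover,
$$0\le\int_0^T|v(s+\tau)-v(s)|^2ds=2\big(r(0)-r(\tau)\big)+\int_T^{T+\tau}|v|^2ds-\int_0^\tau|v|^2ds .$$
For $\tau\le T/n^2$ it follows that
$$M(\tau)^2\le Cn^2+\frac2\tau\int_0^\tau\mathbf B[y,S(s)^*p]\,ds .\tag{A.6}$$

Letting $\tau\to0$ gives $\mathbf B[y,p]\ge-Cn^2$, *i.e.*, $\mathbf B[y,y]\le\mathbf B[y,\theta]+Cn^2$. By Gårding's inequality, $\|y\|_{H^1}\le Cn$, and so $\|p\|_{H^1}\le Cn$.

Now (A.6) gives $M(\tau)\le Cn$ for $\tau\le T/n^2$. For larger $\tau\le T$, the same bound follows from $M(\tau)\le C\tau^{-1/2}$. By (A.5), $|v|\le Cn^2$ on $(0,T]$, and by continuity on $[0,T]$. ■

### Proof of Proposition 5.2(a)

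The Remez-type inequality of [2] states the following. Suppose that $\sum_{\nu\in\Sigma}1/\nu<\infty$, and let $\eta>0$. There is $c=c(\Sigma,\eta)\ge1$ such that
$$\sup_{[0,x_0]}|P|\le c\sup_A|P|$$
for every finite combination $P$ of $1$ and the powers $x^\nu$, $\nu\in\Sigma$, and every set $A\subset[x_0,1]$ of measure at least $\eta$.

Let $H=\int_0^Th\,dt$. The set $E=\{s\in[0,T]:\Phi(w(s))\le2H/T\}$ has measure at least $T/2$. Its image under $x=e^{-s}$ lies in $[e^{-T},1]$ and has measure at least $Te^{-T}/2$. Applying the inequality to the partial sums of $w$ and passing to the limit gives $|w(T)|\le c\sup_E|w|$.

The function $\Phi$ is even, increases on $[0,\infty)$, and satisfies $\Phi(cx)\le c^2\Phi(x)$. Hence $h(0)\le C_0H$ with $C_0=2c^2/T$. Finally,
$$H=2\langle p,y\rangle-\rho\|u\|^2\le\tfrac12\|\theta\|^2,$$
and (3.1) completes the proof. ■

### Proof of Proposition 5.2(b)

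For $R>0$, let $\mathcal O_R$ be the set of actuators for which $\rho\|u_{\mathrm o}\|_\infty^2>R\,\mathbf B[\theta,\theta]$ for some $\rho>0$ and some $\theta\in H_0^1(\Omega)$. This set is open, because $u_{\mathrm o}=\mathcal T^*(\rho I+\mathcal T\mathcal T^*)^{-1}\theta$ depends continuously on $\beta$ in the supremum norm.

It suffices to show that every $\mathcal O_R$ is dense. Indeed, their intersection is then a dense $G_\delta$ set. For $\beta$ in it, the uniform boundedness principle gives a target with $\sup_\rho\sqrt\rho\|u_{\mathrm o}\|_\infty=\infty$. By (2.2), this can only occur as $\rho\to0$.

*Step 1: a perturbation.* Let $\beta^0$ involve only finitely many of the $\phi_j$. Such actuators are dense. Take other eigenfunctions $\phi_{j_1},\dots,\phi_{j_n}$, vectors $\gamma_k\in\mathbb R^m$ and numbers $\bar\theta_k$, and put
$$\beta=\beta^0+\sqrt\rho\sum_k\gamma_k\phi_{j_k},\qquad\theta=\sum_k\bar\theta_k\phi_{j_k},\qquad f_k(s)=\gamma_ke^{-\nu_{j_k}s}.$$
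In terms of $v(s)=\sqrt\rho\,u(T-s)$, the cost is
$$\|v\|^2+\sum_k\big(\langle f_k,v\rangle-\bar\theta_k\big)^2+\rho^{-1}\sum_j\langle\beta_j^0e^{-\nu_js},v\rangle^2 .$$
Let $E\subset L_2(0,T)^m$ be the span of the functions $\beta_j^0e^{-\nu_js}$, and let $\Pi$ be the orthogonal projection onto $E$.

The minimizers are bounded and lie in the fixed finite-dimensional space $E+\operatorname{span}\{f_k\}$. Every limit point as $\rho\to0$ belongs to $E^\perp$ and minimizes the first two terms there. So the minimizers converge uniformly to
$$v_*=\sum_kp_k(f_k-\Pi f_k),\qquad p=(\mathbf I+\tilde{\mathbf G})^{-1}\bar\theta,\tag{A.7}$$
where $\tilde{\mathbf G}$ is the Gram matrix of the functions $f_k-\Pi f_k$.

Also $\beta\to\beta^0$. Hence $\beta^0$ lies in the closure of $\mathcal O_R$ whenever the data can be chosen with $\|v_*\|_\infty^2>R\,\mathbf B[\theta,\theta]$.

*Step 2: the case $m\ge2$.* The proof of Proposition 4.1 supplies distinct rates $\bar\nu_k$ and data $\bar\gamma_k,\bar\theta_k$ for which the function (4.1), denoted $\bar v$, satisfies $|\bar v(1)|^2>R\sum\bar\nu_k\bar\theta_k^2$.

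By Weyl's law for bounded measurable coefficients [1], $\nu_j/j^{2/q}$ has a finite positive limit. So $\nu_{j+1}/\nu_j\to1$. As $\Lambda\to\infty$, indices $j_k$ can therefore be chosen with $\nu_{j_k}/\Lambda\to\bar\nu_k$. For large $\Lambda$ they are distinct and do not occur in $\beta^0$.

Take $\gamma_k=\sqrt\Lambda\,\bar\gamma_k$. Then $f_k\to0$ in $L_1(0,T)^m$, so $\Pi f_k\to0$ uniformly. It follows that $\tilde{\mathbf G}$ tends to the matrix $\mathbf G$ of (4.1), and that
$$\Lambda^{-1/2}v_*(1/\Lambda)\to\bar v(1),\qquad\Lambda^{-1}\mathbf B[\theta,\theta]\to\sum_k\bar\nu_k\bar\theta_k^2 .$$
The condition of Step 1 thus holds for large $\Lambda$.

*Step 3: the case $m=1$ with a divergent series.* Given a finite combination of eigenfunctions, fix an eigenvalue $\nu_*$ which does not occur in it. Let $E_n$ be the span of $e^{-\nu s}$ over the first $n$ elements $\nu$ of $\Sigma\setminus\{\nu_*\}$. For any large $n$, an arbitrarily small perturbation of the given combination is an actuator $\beta^0$ with $E=E_n$.

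For the rest of the proof, $T>0$ is variable. Let $f_T$ be $e^{-\nu_*s}$ minus its projection onto $E_n$ in $L_2(0,T)$. Put
$$\delta(T)=\|f_T\|_{L_2(0,T)},\qquad \ell=f_T/\delta(T),\qquad a_n(T)=\ell(T)^2 .$$
In Step 1, use a single eigenfunction for $\nu_*$, with $\bar\theta_1=1$ and $\gamma_1=1/\delta(t_F)$. Then (A.7) gives $v_*=\ell/2$, while $\mathbf B[\theta,\theta]=\nu_*$. It remains to prove that
$$a_n(t_F)\to\infty\qquad\text{as }n\to\infty.\tag{A.8}$$

*Step 4: a differential inequality.* Let $k$ be the reproducing kernel of $E_n$ in $L_2(0,T)$. Differentiating the orthogonality relations with respect to $T$ gives
$$\partial_Tf_T=-f_T(T)\,k(T,\cdot),\qquad(\log\delta^2)'=a_n .$$
The function $f_T'+\nu_*f_T$ lies in $E_n$, and $E_n$ is invariant under differentiation. Integrating by parts against elements of $E_n$, and then against $f_T$, gives
$$f_T'+\nu_*f_T=f_T(T)k(T,\cdot)-f_T(0)k(0,\cdot),\qquad\ell(0)^2=a_n+2\nu_* .$$
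Hence $\frac d{dT}[f_T(T)]=-\nu_*f_T(T)-f_T(0)k(0,T)$, and so
$$a_n'=-2\nu_*a_n-2\ell(0)\ell(T)k(0,T)-a_n^2 .\tag{A.9}$$

The function $k(0,\cdot)$ changes sign $n-1$ times in $(0,T)$. To see this, suppose that it had only $j\le n-2$ sign changes. Choose a nonzero combination $g$ of $j+2$ of the exponentials which vanishes at these points and at 0. By (D), $k(0,\cdot)g$ has constant sign on $(0,T)$. This contradicts $\langle k(0,\cdot),g\rangle=g(0)=0$.

Since $k(0,0)>0$, (D) now gives $(-1)^{n-1}k(0,T)>0$. The same argument applies to $E_n+\mathbb R\ell$, whose kernel is $k(s,s')+\ell(s)\ell(s')$. It gives $(-1)^n\big(k(0,T)+\ell(0)\ell(T)\big)>0$. Therefore $|k(0,T)|\le|\ell(0)\ell(T)|$, and (A.9) yields
$$a_n'\le a_n^2+2\nu_*a_n .\tag{A.10}$$

*Step 5: proof of (A.8).* Let $\ell_n$ be the function $\ell$ for $T=t_F$, set equal to zero outside $[0,t_F]$. Since the series diverges, Müntz's theorem shows that $\bigcup_nE_n$ is dense in $L_2(0,t_F)$. Hence $\ell_n\to0$ weakly.

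Fix $\varepsilon>0$ and put $\psi_n(s)=\int_{s-\varepsilon}^s\ell_n$. By bounded convergence, $\|\psi_n\|\to0$. Moreover, $\psi_n$ is supported in $[0,t_F+\varepsilon]$ and is orthogonal to $E_n$ there. Consequently,
$$\delta(t_F)\int_0^\varepsilon e^{-\nu_*s}ds=\langle\psi_n,e^{-\nu_*s}\rangle=\langle\psi_n,f_{t_F+\varepsilon}\rangle\le\|\psi_n\|\,\delta(t_F+\varepsilon).$$
It follows that, for every $\varepsilon>0$,
$$\int_{t_F}^{t_F+\varepsilon}a_n\,dT=2\log\frac{\delta(t_F+\varepsilon)}{\delta(t_F)}\to\infty .$$
If $a_n(t_F)$ were bounded along a subsequence, (A.10) would bound that subsequence uniformly on some interval $[t_F,t_F+\varepsilon]$. This contradiction proves (A.8). ■

### Proof of Proposition 6.1

Here $\nu_k=\alpha(k\pi/L)^2$. By [7], there are $\psi_k\in L_2(0,T)$ with
$$\int_0^T\psi_k(s)e^{-\nu_js}ds=\delta_{jk},\qquad\|\psi_k\|\le Ce^{C\sqrt{\nu_k}} .$$
The control $\psi_k(T-t)/\beta_k$ reaches $\phi_k$ exactly. Its norm is $d_k=\|\psi_k\|/|\beta_k|$.

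Let $u^k$ solve Prob. I for the target $\phi_k$, so that $\mathcal J(u^k)\le\rho d_k^2$. By (2.1), $\rho\|u^k\|^2=\langle p,y\rangle$. Hence $\mathcal J(u^k)=\langle p,\phi_k\rangle=p_k$. It follows that
$$p_ky_k=p_k(1-p_k)\le\rho d_k^2,\qquad p_jy_j=-p_j^2\le0\quad(j\ne k).$$
Also $\|u^k\|\le d_k$. The first inequalities of (3.1) and of Proposition 5.2(a) now give
$$\|u^k\|_\infty^2\le(C_0+2\nu_k)\,d_k^2 .$$

The map $\theta\mapsto u_{\mathrm o}$ is linear, and it is continuous into $C[0,T]$ by (2.2). Therefore
$$\|u_{\mathrm o}\|_\infty\le\|g\|\sum_ke^{-\nu_kT}(C_0+2\nu_k)^{1/2}d_k .$$
The series converges by the assumption on $t_F$.

The Galerkin control is obtained by replacing $\beta$ with $P_K\beta$. Then $u^k=0$ for $k>K$, and the argument for $k\le K$ is unchanged.

Finally, $\sum_ke^{-\nu_kT}d_k<\infty$ shows that $\theta$ is exactly reachable. As $\rho\to0$, $u_{\mathrm o}$ therefore converges in $L_2$ to the null control of minimal norm, which inherits the bound. ■
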